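\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Reg}{\mathcal{R}_{n,N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Direct Proof of the Regret Bound for Across-Task Transferable Max-Value Entropy Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimizer facing a sequence of related black-box tasks can spend part of its budget on learning the model that the tasks share. Zhang, Park, and Simeone bounded the cumulative expected regret of such a strategy. Their proof imports the elliptical potential lemma, which controls a sum of posterior variances. This paper gives a self-contained proof that bypasses the lemma: a single Cauchy--Schwarz inequality is integrated over the inverse noise variance. The argument recovers the original constants, and it needs the variances to be bounded only on average. Like the original proof, it identifies the posterior of the shared parameters with its Gaussian limit. We show that, without this identification, the bound can fail with positive probability at every task, and that for continuous deep kernels on a compact domain it still holds with probability tending to one.
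\end{abstract}

\begin{IEEEkeywords}
Bayesian optimization, max-value entropy search, information gain, regret analysis
\end{IEEEkeywords}

\section{Introduction}
\subsection{Context and Scope}
\IEEEPARstart{E}{xpensive} design problems often recur. A wireless network, for instance, must be retuned whenever its users move. When the successive objectives are modeled as draws from one \emph{Gaussian process} (GP) with unknown parameters, each query serves both the task at hand and the tasks to come. \emph{Multi-fidelity transferable max-value entropy search} (MFT-MES), due to Zhang, Park, and Simeone \cite{zps}, is designed around this observation.

The main theorem of \cite{zps} concerns a two-phase version of MFT-MES. It states that the regret obeys the bound available for known parameters, up to a correction that decays with the number of past tasks. This paper simplifies the proof of that theorem.

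\subsection{Related Work}
\emph{Max-value entropy search} (MES) was introduced in \cite{wj}. The known-parameter bound behind \cite{zps} is \cite[Theorem 3.1]{wzj}, whose proof follows \cite{skks}. Other regret bounds for priors learned from past tasks are given in \cite{wkk}.

The proofs in \cite{zps,wzj} first bound the regret of round $t$ by a multiple of the posterior standard deviation $s_t$. They then pass to $\sum_t s_t^2$ by Cauchy--Schwarz and apply the \emph{elliptical potential lemma} \cite{skks,aps},
\begin{equation}\label{eq:epl}
\sum_{t=1}^N s_t^2\le \frac{2\rho_N}{\log(1+\sigma^{-2})}\qquad\text{if all } s_t\le 1,
\end{equation}
where $\sigma^2$ is the noise variance and $\rho_N$ is the maximum information gain. The lemma is in turn derived from a chain rule and from a concavity estimate for the logarithm. This is the simplest earlier route known to us, and it remains in use in recent work \cite{pwucb}.

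Reference \cite{cva} gives another proof of a potential lemma, based on eigenvalue perturbation. Refinements with a better dependence on the noise or on the prior are obtained in \cite{it,zdv} by treating rounds of large and small variance separately.

Our proof instead writes information as an integral over the inverse noise variance. This representation is the Gaussian case of the \emph{I-MMSE relation} of Guo, Shamai, and Verd\'u \cite{gsv}, and an integral identity is also used in \cite{jat} to bound the information gain itself. We have not seen it combined with Cauchy--Schwarz as it is here.

\subsection{Main Contributions}
The contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem 1]{zps} with no auxiliary lemma. Neither \eqref{eq:epl} nor the concavity estimate is used. The per-round bound and the chain rule are common to all the proofs, and we derive each in one display. Since the original proof is already short, the saving is modest: its two summation estimates are replaced by one.
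\item The same lines give a stronger statement, in which the constant depends only on the average posterior variance. This covers cases in which the inequality in \eqref{eq:epl} is false.
\item Separately, we examine the Gaussian approximation made in the original proof. A counterexample shows that it cannot simply be omitted. For the kernel adopted in \cite{zps}, our improved constant absorbs its error asymptotically.
\end{itemize}

\subsection{Organization}
Sec.~\ref{sec:pre} sets up the problem. Sec.~\ref{sec:theory} states the protocol, the assumptions, and the theorem, and Sec.~\ref{sec:con} concludes. The entire proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:disc}, on which the proof does not depend, treats the Gaussian approximation.

\section{Problem Definition and Preliminaries}\label{sec:pre}
\subsection{Sequential Multi-Task Black-Box Optimization}
The objectives $f_1,f_2,\ldots$ on $\X\subseteq\mathbb{R}^d$ are independent draws from $\mathcal{GP}(0,k_{\bth^*})$. The optimizer knows the kernel family $\{k_{\bth}\}$ and has a prior on the vector $\bth$, but does not know $\bth^*$. It begins task $n$ with the posterior $\pi_n=p(\bth|\mathcal{D}_{n-1})$, where $\mathcal{D}_{n-1}$ collects the data of all earlier tasks.

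We fix $n\ge2$ and mostly suppress it from the notation. As in the analysis of \cite{zps}, only the highest fidelity is queried. In round $t=1,\ldots,T$, the optimizer picks $\x_t$ and sees $y_t=f_n(\x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal{N}(0,\sigma^2)$ and $\sigma>0$. The first $t$ pairs $(\x_i,y_i)$ form the history $\mathcal{D}_{n,t}$, and $f_n^*=\max_{\x}f_n(\x)$.

\subsection{Gaussian Process}
Let $\K_{\bth,t}=[k_{\bth}(\x_i,\x_j)]_{i,j\le t}$, $\mathbf{k}_{\bth,t}(\x)=[k_{\bth}(\x,\x_i)]_{i\le t}$, and $\tilde\K_{\bth,t}=\K_{\bth,t}+\sigma^2\I$. Given $\bth$ and $\mathcal{D}_{n,t}$, the posterior variance of $f_n(\x)$ is \cite{rw}
\begin{equation}\label{eq:var}
\sigma_{\bth,t}^2(\x)=k_{\bth}(\x,\x)-\mathbf{k}_{\bth,t}(\x)^{\sf T}\tilde\K_{\bth,t}^{-1}\mathbf{k}_{\bth,t}(\x).
\end{equation}
We write $s_t=\sigma_{\bth^*,t-1}(\x_t)$.

The \emph{maximum information gain} \cite{skks} is the largest mutual information between $N$ function values and their noisy observations, namely
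\begin{equation}\label{eq:rho}
\rho_N=\sup_{\x_1,\ldots,\x_N\in\X}\tfrac12\log\det(\I+\sigma^{-2}\K_{\bth^*,N}).
\end{equation}
As usual, inputs may be repeated.

\section{Theoretical Analysis}\label{sec:theory}
The expected regret of an input $\x$ in round $t$, and its normalized version, are
\begin{align}
\bar r_t(\x|\bth)&=\E[f_n^*-f_n(\x)\,|\,\bth,\mathcal{D}_{n,t-1}]\ge0,\\
\tilde r_t(\x|\bth)&=\bar r_t(\x|\bth)/\sigma_{\bth,t-1}(\x).
\end{align}
As in \cite{zps}, these quantities and the optimizers below are taken to exist. Ties are broken by a fixed rule. With $r_t=\bar r_t(\x_t|\bth^*)$, the quantity to be bounded is the \emph{cumulative expected regret} $\Reg=\sum_{t=1}^N r_t$. It is a function of the observed run, and the assumptions and the theorem below refer to that run.

\subsection{Two-Phase MFT-MES}
Fix $c\in(0,1)$ and write $N=cT$, treated as an integer; the proof works for any number $N$ of first-phase rounds. In the first $N$ rounds, the protocol of \cite[Sec. V-A]{zps} selects\footnote{The formula for the acquisition function in \cite{zps} has $\bth^*$ in place of $\bth$, whereas its text and proof average over $\bth$, as we do. With $\bth^*$, the point $\x_t$ minimizes $\tilde r_t(\cdot|\bth^*)$. The conclusion of \eqref{eq:round} is then immediate, so Theorem~\ref{thm} covers that reading too.}
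\begin{equation}\label{eq:acq}
\x_t=\argmax_{\x\in\X}\ \E_{\bth\sim\pi_n}\big[g(\tilde r_t(\x|\bth))\big].
\end{equation}
Here $g(u)=u\phi(u)/(2\Phi(u))-\log\Phi(u)$, with $\phi$ and $\Phi$ the standard normal density and distribution function. On $[0,\infty)$, the function $g$ decreases strictly from $\log2$ toward $0$. The other $T-N$ queries form a batch $\mathbf{X}$ that maximizes $I(\bth;\mathbf{y}|\mathbf{X})$. They enter the analysis only through Assumption~\ref{as:post}.

\subsection{Technical Assumptions}
We recall the conditions of \cite[Sec. V-B]{zps}. In both definitions, the expectation is over $\bth\sim\mathcal{N}(\bth^*,\Sigma)$.

\begin{definition}[$\varepsilon$-sharpness]
A function $h(\x|\bth)$ is $\varepsilon$-sharp around $\bth^*$ when
\[
\Big\|\argmin_{\x}\E[h(\x|\bth)]-\argmin_{\x}h(\x|\bth^*)\Big\|\le\varepsilon\Tr(\Sigma).
\]
\end{definition}

\begin{definition}[$\varepsilon$-stability]
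A function $h(\x|\bth)$ is $\varepsilon$-stable around $\bth^*$ when
\[
\Big\|\argmax_{\x}\E[g(h(\x|\bth))]-\argmin_{\x}\E[h(\x|\bth)]\Big\|\le\varepsilon\Tr(\Sigma).
\]
\end{definition}

\begin{assumption}[Normalized regret]\label{as:reg}
For $t\le N$, the function $\tilde r_t$ is $\varepsilon_1$-sharp and $\varepsilon_2$-stable around $\bth^*$, and $\tilde r_t(\cdot|\bth^*)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Parameter posterior]\label{as:post}
The posterior in \eqref{eq:acq} has its limiting form $\pi_n=\mathcal{N}(\bth^*,\Sigma_n)$, where $\Sigma_n=\Sigma_{\bth^*}/(n-1)$ and, for constants $\xi,\alpha>0$,
\[
\Tr(\Sigma_{\bth^*})\le\frac{\xi}{(1-c)^\alpha T^\alpha}.
\]
\end{assumption}

Reference \cite{zps} words Assumption~\ref{as:post} as a convergence in distribution, and its proof substitutes the limit for $\pi_n$ when $n$ is large. We have made the substitution explicit. Convergence alone does not imply the bound, as Proposition~\ref{prop:counter} in Appendix~\ref{app:disc} shows. The original proof also relies, through \eqref{eq:epl}, on the normalization $k_{\bth^*}(\x,\x)\le1$, which is stated in the supplement of \cite{zps}.

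\subsection{Regret Analysis}
Let $\nu_t=\min_{\x}\tilde r_t(\x|\bth^*)$, $\nu^*=\max_{t\le N}\nu_t$, and $\varepsilon=\varepsilon_1+\varepsilon_2$. Define
\begin{equation}
\delta_n=\frac{\varepsilon L\xi}{(n-1)(1-c)^\alpha T^\alpha},\quad
\zeta(v)=\frac{2v}{\log(1+v\sigma^{-2})}.
\end{equation}

\begin{theorem}[Cumulative expected regret bound]\label{thm}
Let Assumptions~\ref{as:reg} and~\ref{as:post} hold, and let $v>0$ satisfy $\sum_{t=1}^N s_t^2\le Nv$. Then two-phase MFT-MES has
\begin{equation}\label{eq:main}
\Reg\le(\nu^*+\delta_n)\sqrt{\zeta(v)\,N\rho_N}.
\end{equation}
\end{theorem}

If $k_{\bth^*}(\x,\x)\le1$, then $s_t\le1$ by \eqref{eq:var}, and $v=1$ is admissible. With $N=cT$, inequality \eqref{eq:main} is then exactly \cite[Theorem 1]{zps}. A smaller $v$ gives a strictly better constant, because
\begin{equation}\label{eq:zeta}
\frac{2}{\zeta(v)}=\int_0^{\sigma^{-2}}\frac{du}{1+uv}.
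\end{equation}
In particular, $\zeta(v)\to2\sigma^2$ as $v\to0$, in line with the noise dependence found by other means in \cite{it,zdv}.

The inequality in \eqref{eq:epl} is not available under the average condition of Theorem~\ref{thm}. To see this, query once each of $N\ge2$ independent values with variances $N/2,1/N,\ldots,1/N$. Then $N/2\le\sum_t s_t^2\le N$, so $v=1$ is admissible. However, $2\rho_N\le\log(1+\sigma^{-2}N^2/2)+\sigma^{-2}$, so the inequality in \eqref{eq:epl} fails for large $N$.

\section{Conclusion}\label{sec:con}
The regret bound of two-phase MFT-MES follows by integrating one Cauchy--Schwarz inequality, and its constant arises as the integral \eqref{eq:zeta}. The argument applies to any acquisition rule whose per-round regret is at most a multiple of the posterior standard deviation. Future work may seek a rate in $n$ for the exact parameter posterior, which Appendix~\ref{app:disc} treats only asymptotically.

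\appendices
\section{Proof of Theorem~\ref{thm}}\label{app:proof}
Put $b=\nu^*+\delta_n$. We start as in \cite{zps}. The minimizer of $\E_{\pi_n}[\tilde r_t(\cdot|\bth)]$ lies within $\varepsilon_2\Tr(\Sigma_n)$ of $\x_t$ by stability, and within $\varepsilon_1\Tr(\Sigma_n)$ of the minimizer of $\tilde r_t(\cdot|\bth^*)$ by sharpness. The Lipschitz condition thus gives
\begin{equation}\label{eq:round}
0\le r_t/s_t=\tilde r_t(\x_t|\bth^*)\le\nu_t+L\varepsilon\Tr(\Sigma_n)\le b.
\end{equation}
For every $u\ge0$, Cauchy--Schwarz now yields
\begin{equation}\label{eq:cs}
\frac{\Reg^2}{N(1+uv)}\le\frac{b^2\big(\sum_t s_t\big)^2}{\sum_t(1+us_t^2)}\le b^2\sum_{t=1}^N\frac{s_t^2}{1+us_t^2}.
\end{equation}
Integrating over $0\le u\le\sigma^{-2}$, we obtain
\begin{align}
\frac{2\,\Reg^2}{N\zeta(v)}&\le b^2\sum_{t=1}^N\log(1+\sigma^{-2}s_t^2)\nonumber\\
&=b^2\log\det(\I+\sigma^{-2}\K_{\bth^*,N})\le2b^2\rho_N.\label{eq:int}
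\end{align}
The equality is the chain rule of \cite{skks}. It holds because, by \eqref{eq:var}, the Schur complement of $\tilde\K_{\bth^*,t-1}$ in $\tilde\K_{\bth^*,t}$ is $\sigma^2+s_t^2$, so that $\det\tilde\K_{\bth^*,N}=\prod_t(\sigma^2+s_t^2)$. Rearranging \eqref{eq:int} gives \eqref{eq:main}.\hfill$\square$

\section{Discussion on Theorem~\ref{thm}}\label{app:disc}
In this appendix, $\pi_n$ is the exact posterior, and it is only assumed to converge. Probabilities refer to data generated under $\bth^*$. The first result shows that the bound can then fail, even if $n$ is required to exceed a fixed threshold.

\begin{proposition}[Convergence alone is insufficient]\label{prop:counter}
There is a model with $k_{\theta}\le1$ such that:
\begin{enumerate}
\item on every run, Assumption~\ref{as:reg} holds for all $\Sigma$, with $\varepsilon=0$ and some finite $L$;
\item $\pi_n(\{\theta^*\})\to1$ almost surely, so the convergence assumed in \cite{zps} holds with $\Sigma_{\theta^*}=0$;
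\item for every $n\ge2$, inequality \eqref{eq:main} with $v=1$ fails with positive probability.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\X=\{0,1\}$, $T=3$, $N=2$, $\theta\in\mathbb{R}$, $\theta^*=0$, and the uniform prior on $\{0,1\}$. With $Z\sim\mathcal{N}(0,1)$, let $(f(0),f(1))$ equal $(Z/2,Z)$ if $\theta=1$, and $(Z,Z/2)$ otherwise. A Gaussian law centered at $0$ gives no mass to $\theta=1$. Since $g$ is strictly decreasing and $\X$ is finite, the first claim follows, and $\delta_n=0$.

The odds $\Lambda_n=\pi_n(\{1\})/\pi_n(\{0\})$ are a product of conditional likelihood ratios, one per past observation. Each ratio has conditional mean $1$, so its square root has conditional mean at most $1$. For the first observation of a task, the latter mean is the Hellinger affinity $q<1$ of $\mathcal{N}(0,1+\sigma^2)$ and $\mathcal{N}(0,1/4+\sigma^2)$. Hence $\E[\Lambda_n]=1$ and $\E[\sqrt{\Lambda_n}]\le q^{n-1}$. The last bound is summable, which proves the second claim. The two relations also give $\Pr(\Lambda_n>1)>0$, since otherwise $\Lambda_n=1$ almost surely.

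Fix past data with $\Lambda_n>1$. Under $\theta=j\in\{0,1\}$, the posterior of $Z$ given $y_1$ is Gaussian. Its standard deviation $w_j>0$ does not depend on $y_1$, and its mean tends to $+\infty$ with $y_1$. Writing $\E_j$ for expectation under this posterior and $Z^\pm=\max(\pm Z,0)$, we have
\[
\tilde r_2(j|j)=\frac{\E_j[Z^-]}{2w_j}\to0,\quad
\tilde r_2(1-j|j)=\frac{\E_j[Z^+]}{w_j}\to\infty
\]
as $y_1\to+\infty$. The acquisition value of the input $j$ therefore tends to $\pi_n(\{j\})\log2$. So $x_2=1$ for large $y_1$, and $r_2=\E_0[Z^+]/2\to\infty$. Meanwhile $\nu_2\to0$, and $\nu_1$ and $\rho_2$ are constants. Thus \eqref{eq:main} fails whenever $y_1$ is large enough, which has positive probability.
\end{proof}

For the kernel of \cite[Sec. II-B]{zps}, failure is asymptotically rare. The freedom to take $v<1$ then makes both Assumption~\ref{as:reg} and the term $\delta_n$ unnecessary.

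\begin{proposition}[Exact posterior]\label{prop:exact}
Let $\X$ be compact, and let $k_{\bth}(\x,\x')=\exp(-\|\psi_{\bth}(\x)-\psi_{\bth}(\x')\|^2)$, where $\psi$ is jointly continuous with values in a Euclidean space. Suppose that $\pi_n(\|\bth-\bth^*\|>\eta)\to0$ in probability for every $\eta>0$. Then, for fixed $N$,
\[
\lim_{n\to\infty}\Pr\Big(\Reg\le\nu^*\sqrt{\zeta(1)\,N\rho_N}\Big)=1.
\]
\end{proposition}

\begin{proof}
Let $F$ be the centered GP with kernel $\exp(-\|\mathbf{z}-\mathbf{z}'\|^2)$. We use the standard fact that $F$ has a continuous version whose maximum absolute value on each compact set is integrable \cite[Ch. 1]{at}. Under $\bth$, the objective has the law of $F\circ\psi_{\bth}$.

Here $s_1=1$ and $r_1=\nu_1=\E[f_n^*]$, a constant. If $N=1$, the bound is an equality. If $\nu_1=0$, then $f_n$ is almost surely a constant function, and the regret vanishes. So assume $N\ge2$ and $\nu_1>0$.

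With $\kappa=\min k_{\bth^*}>0$, equation \eqref{eq:var} gives $s_2^2\le1-\kappa^2/(1+\sigma^2)$. Hence $v_0=1-\kappa^2/(N(1+\sigma^2))$ is admissible on every run. Put $\gamma=\nu_1\big(\sqrt{\zeta(1)/\zeta(v_0)}-1\big)$, which is positive by \eqref{eq:zeta}. It suffices to show that, with probability tending to one,
\begin{equation}\label{eq:goal}
\tilde r_t(\x_t|\bth^*)\le\nu_t+\gamma\quad\text{for all }t\le N.
\end{equation}
Indeed, \eqref{eq:cs} and \eqref{eq:int} then apply with $v=v_0$ and $b=\nu^*+\gamma\le\nu^*\sqrt{\zeta(1)/\zeta(v_0)}$.

Comparing means and covariances shows that the posterior given $\bth$ and $\mathcal{D}_{n,t}$ is the law of
\[
\x\mapsto F(\psi_{\bth}(\x))+\mathbf{k}_{\bth,t}(\x)^{\sf T}\tilde\K_{\bth,t}^{-1}\big[y_i-F(\psi_{\bth}(\x_i))-\epsilon_i'\big]_{i\le t},
\]
where the $\epsilon_i'$ are fresh copies of the noise. This is Matheron's rule; see \cite{wilson}. By dominated convergence, $\bar r_t(\x|\bth)$ is jointly continuous in $\x$, $\bth$, and the history. So is $\tilde r_t(\x|\bth)$, because \eqref{eq:var} is continuous and, as $\sigma>0$, positive.

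Fix $B>0$, and consider the compact set of all $t\le N$, $\x\in\X$, and histories with $\max_i|y_i|\le B$. On this set, $\tilde r_t(\x|\bth^*)$ is bounded by some $C$, and $g(\tilde r_t(\x|\bth))\to g(\tilde r_t(\x|\bth^*))$ uniformly as $\bth\to\bth^*$. Since $0\le g\le\log2$, the supremum over this set,
\[
\omega_n=\sup\big|\E_{\pi_n}[g(\tilde r_t(\x|\bth))]-g(\tilde r_t(\x|\bth^*))\big|,
\]
tends to zero in probability. On runs with $\max_{t\le N}|y_t|\le B$, rule \eqref{eq:acq} gives $g(\tilde r_t(\x_t|\bth^*))\ge g(\nu_t)-2\omega_n$. This implies \eqref{eq:goal} once $2\omega_n$ is below the positive number $\min_{0\le u\le C}[g(u)-g(u+\gamma)]$.

Finally, $\max_{t\le N}|y_t|\le\max_{\x}|f_n(\x)|+\max_{t\le N}|\epsilon_t|$. The right side is almost surely finite, and its law does not depend on $n$. Letting $n\to\infty$ and then $B\to\infty$ completes the proof.
\end{proof}

\end{document}
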